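# Sharp Convergence Rates for the Gauss Law of Edge Element Fields on Arbitrary Tetrahedral Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the Gauss law can converge for lowest-order edge elements of Nédélec's first family on arbitrary conforming meshes with $N$ tetrahedra. The residual is measured in $H^{-s}$, $1/2<s\le1$. On a Lipschitz polyhedron with Lipschitz permittivity, no sequence that converges weakly in $H_0(\operatorname{curl})$ to a field with nonzero curl has residual $o(N^{-s/2})$. No strongly convergent sequence has residual $o(N^{-s/3})$ unless the symmetric gradient of its limit is singular almost everywhere. Consequently, for generic desired states, no convergent instance of the optimal control method of Yousept and Zou improves on the rate $N^{-s/3}$ that they proved for convex domains. For convex polyhedra, unit permittivity, and zero charge, we prove a sharp transition. The least residual within $H(\operatorname{curl})$-distance $\eta$ of a nonzero divergence-free field $E\in H_0(\operatorname{curl})$ has order $N^{-s/3}$ if $0<\eta<\eta_*$, and order $N^{-s/2}$ if $\eta_*<\eta<\|E\|_{H(\operatorname{curl})}$. Here $\eta_*$ is the distance from $E$ to the fields of the same class with singular symmetric gradient. The faster rate is reached by convex integration and needle-shaped elements. We also give a control problem for which the method itself attains $N^{-1/2}$ in $H^{-1}$.

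**Key words.** Maxwell equations, Gauss law, edge elements, anisotropic meshes, lower bounds, convex integration

**AMS subject classifications.** 65N30, 78M10, 41A25, 49M25

## 1. Introduction

We are concerned with the accuracy of the Gauss law in edge element approximations of the optimal control problem

$$\min\ \frac12\int_\Omega\epsilon|E-E_d|^2\,dx+\frac\kappa2\int_\Omega\epsilon|u|^2\,dx,\tag{P}$$

subject to

$$\operatorname{curl}(\mu^{-1}\operatorname{curl}E)=\epsilon u,\quad \operatorname{div}(\epsilon E)=\rho,\quad\operatorname{div}(\epsilon u)=0\ \text{ in }\Omega,\qquad E\times n=0\ \text{ on }\Gamma.\tag{1}$$

The assumptions on the data are listed in section 2.

Building on [6, 9], Yousept and Zou [16] discretized (P) in the lowest-order edge element space $\mathcal{ND}(\mathcal T)$ of [14], with a small zero-order term in place of the divergence constraints. We call their method $(\mathrm P_h)$. For Lipschitz $\epsilon$ and quasi-uniform meshes, they proved [16, Theorem 4.7]

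$$\|\operatorname{div}(\epsilon E_h)-\rho\|_{H^{-s}(\Omega)}+\|\operatorname{div}(\epsilon u_h)\|_{H^{-s}(\Omega)}\le c\,h^{s+\delta-1},\qquad \tfrac12<s\le1.\tag{2}$$

The exponent $\delta\le1$ depends on the domain and equals one if $\Omega$ is convex. In terms of the number $N$ of tetrahedra, (2) gives at best $N^{-s/3}$.

We ask how far this rate can be improved by another parameter, another scheme in the same space, or the best possible mesh. Lower bounds for the approximation error do not answer this question, because the residual sees only the gradient part of the error. To our knowledge, no lower bound for it on general meshes is available.

The answer is governed by the *strain* $e(E)=\frac12(\nabla E+\nabla E^T)$. We obtain three results, none of which restricts the shape or size of the elements.

First, let edge element fields converge weakly in $H_0(\operatorname{curl})$ to a field with nonzero curl. Then their residual is at least of order $(\sum_T\operatorname{diam}T)^{-s/2}$, and hence of order $N^{-s/2}$ (Theorem 3.2).

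Second, if they converge strongly to $E$ and $\det e(E)\not\equiv0$, the residual is at least of order $N^{-s/3}$ (Theorem 3.4). For an open and dense set of desired states, this bound applies to $(\mathrm P_h)$ whenever the method converges (Corollary 3.5).

Third, let $\Omega$ be convex, $\epsilon=1$, and $\rho=0$. For a nonzero divergence-free $E\in H_0(\operatorname{curl})$, define

$$G_N(E,\eta)=\inf\big\{\|\operatorname{div}v\|_{H^{-s}(\Omega)}\ \big|\ v\in\mathcal{ND}(\mathcal T),\ \#\mathcal T\le N,\ \|v-E\|_{H(\operatorname{curl})}\le\eta\big\},\tag{3}$$

where the infimum is also taken over all meshes. Our main result (Theorem 4.8) states that, as $N\to\infty$,

$$G_N(E,\eta)\asymp\begin{cases}N^{-s/3}&\text{if }0<\eta<\eta_*,\\ N^{-s/2}&\text{if }\eta_*<\eta<\|E\|_{H(\operatorname{curl})}.\end{cases}\tag{4}$$

Here $\eta_*<\|E\|_{H(\operatorname{curl})}$ is the distance from $E$ to the divergence-free fields in $H_0(\operatorname{curl})$ with almost everywhere singular strain. Thus the rate in (2) can be beaten, and $\eta_*$ is the exact price in $H(\operatorname{curl})$-accuracy. There is no such price in $L^2$, the norm of the control space (Corollary 4.9).

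Our starting point is the classical fact that $\mathcal{ND}(\mathcal T)$ consists of piecewise rigid motions. For the second result, we show that a mesh with too few elements must look, at a suitable scale, like a bundle of parallel needles or contain a flat plate. Either structure forces the strain to be singular. For the upper bound, we first make the strain singular by repeated lamination and then align needles with its kernel.

Several ideas come from earlier work. The determinant of the Hessian plays a related role in anisotropic interpolation; see Mirebeau [12]. That anisotropic partitions can raise a saturation order is known for piecewise constants [8]. Those works approximate a given function, whereas our comparison field depends on the mesh and is only bounded in $H^1$. Piecewise rigid approximation and meshes aligned with eigenvectors are used in [1, 3] to approximate total variations. Repeated lamination is the basic device of convex integration [13], and our control of the unfinished region follows the spirit of the quantitative schemes in [15].

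We point out the limits of our results. The fields constructed in section 4 are not claimed to solve $(\mathrm P_h)$. We show that the method itself attains the universal bound only in one example, with $s=1$ (section 5.2). We do not decide the case $\eta=\eta_*$, nor the sharpness of (2) for $\delta<1$.

Section 2 collects notation and known results. Section 3 proves the lower bounds, section 4 contains the construction and the proof of (4), and section 5 gives examples.

## 2. Preliminaries

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\mathbf e_i$ for the coordinate vectors. Matrices carry the Frobenius norm. We denote by $\sigma(S)$ the smallest singular value of $S$, which is a $1$-Lipschitz function of $S$. The space $H^{-s}(\Omega)$ is the dual of $H_0^s(\Omega)$.

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^3$ is a bounded Lipschitz polyhedron with connected boundary $\Gamma$. The functions $\epsilon\in W^{1,\infty}(\Omega)$ and $\mu\in L^\infty(\Omega)$ have positive lower bounds. Moreover, $\kappa>0$, $\rho\in L^2(\Omega)$, and $s\in(1/2,1]$. The desired state $E_d\in L^2(\Omega)$ is admissible, meaning that $\operatorname{div}(\epsilon E_d)=\rho$.*

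A *mesh* $\mathcal T$ is any conforming partition of $\overline\Omega$ into finitely many tetrahedra. We set $h_T=\operatorname{diam}T$, $L(\mathcal T)=\sum_Th_T$, and

$$\mathcal{ND}(\mathcal T)=\{v\in H_0(\operatorname{curl})\mid v|_T=a_T+b_T\times x\ \ \forall T\in\mathcal T\},\qquad g_s(v)=\|\operatorname{div}(\epsilon v)-\rho\|_{H^{-s}(\Omega)}.$$

A field in $H_0(\operatorname{curl})$ belongs to $\mathcal{ND}(\mathcal T)$ exactly when its strain vanishes inside each element.

Let $a(v,w)=(\mu^{-1}\operatorname{curl}v,\operatorname{curl}w)$. Let $\chi\in H_0^1(\Omega)$ solve $\operatorname{div}(\epsilon\nabla\chi)=\rho$, and let $\chi_h$ be its piecewise linear Ritz projection. After elimination of the adjoint state $-\kappa u_h$, the optimality system of $(\mathrm P_h)$ with parameter $\gamma>0$ reads [16, Theorem 4.2]

$$\begin{aligned}a(E_h,v)+\gamma(\epsilon E_h,v)&=(\epsilon(u_h+\gamma\nabla\chi_h),v),\\ \kappa a(u_h,v)+\kappa\gamma(\epsilon u_h,v)&=(\epsilon(E_d-E_h),v)\end{aligned}\qquad\forall v\in\mathcal{ND}(\mathcal T).\tag{5}$$

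The optimal pair $(\bar E,\bar u)$ of (P) satisfies (1), and it satisfies (5) with $\gamma=0$ for all $v\in H_0(\operatorname{curl})$.

We shall use four known facts.

**(F1)** Smooth fields with vanishing tangential trace are dense in $H^1(\Omega)\cap H_0(\operatorname{curl})$, and $\|\nabla v\|^2=\|\operatorname{curl}v\|^2+\|\operatorname{div}v\|^2$ on this space [7]. Equivalently,
$$\|e(v)\|^2=\tfrac12\|\operatorname{curl}v\|^2+\|\operatorname{div}v\|^2.\tag{6}$$
If $\Omega$ is convex, then $H_0(\operatorname{curl})\cap H(\operatorname{div})\subset H^1(\Omega)$ [2].

**(F2)** If $v$ and $e(v)$ belong to $L^2(\Omega)$, then $v\in H^1(\Omega)$ (Korn's inequality [5]).

**(F3)** Every $q\in L^2(\Omega)$ with mean zero is the divergence of some $w\in H_0^1(\Omega)$ with $\|w\|_{H^1}\le c\|q\|$ [5]. If $\Omega$ is convex and $q$ is piecewise constant on a mesh from a shape-regular family, then $w$ can be taken piecewise affine on the Worsey–Farin split of that mesh [10, Theorem 4.7].

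**(F4)** If $z_n\rightharpoonup0$ in $H^1(\Omega')$ on a Lipschitz domain $\Omega'$, then along a subsequence there are $w_n\rightharpoonup0$ in $H_0^1(\Omega')$ such that $|\nabla w_n|^2$ is equi-integrable and $\nabla(w_n-z_n)\to0$ in measure. This is the decomposition lemma [11, Lemma 1.2] with the usual boundary cutoff.

## 3. Lower bounds

In this section, $\mathcal T_n$ are arbitrary meshes, $v_n\in\mathcal{ND}(\mathcal T_n)$, $N_n=\#\mathcal T_n$, and $L_n=L(\mathcal T_n)$. Constants $c$ do not depend on $n$. We first convert a small residual into closeness to a bounded sequence in $H^1$.

**Lemma 3.1.** *Let $v_n\rightharpoonup E$ in $H_0(\operatorname{curl})$ and $g_s(v_n)=o(\ell_n^s)$, where $0<\ell_n\to0$. For every $\zeta\in C_c^\infty(\Omega)$, there are decompositions $\zeta v_n=A_n+f_n$ on $\mathbb R^3$ with*
$$\operatorname{curl}f_n=0,\quad\|f_n\|_{L^2}=o(\ell_n),\quad A_n\rightharpoonup\zeta E\text{ in }H^1,\quad\operatorname{div}A_n\to\operatorname{div}(\zeta E)\text{ in }L^2.$$
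*If $v_n\to E$ in $H(\operatorname{curl})$, then $A_n\to\zeta E$ in $H^1$.*

*Proof.* Write $\operatorname{div}(\zeta v_n)=q_n+b_n$, where
$$q_n=\frac\zeta\epsilon\big(\operatorname{div}(\epsilon v_n)-\rho\big),\qquad b_n=\frac{\zeta\rho}\epsilon+\epsilon v_n\cdot\nabla\frac\zeta\epsilon.$$
Multiplication by $\zeta/\epsilon$ is bounded from $H^s(\mathbb R^3)$ to $H_0^s(\Omega)$, so $\|q_n\|_{H^{-s}(\mathbb R^3)}=o(\ell_n^s)$. Let $f_n$ be $\nabla\Delta^{-1}$ applied to the part of $q_n$ with frequencies $|\xi|>1/\ell_n$. Plancherel's theorem gives
$$\|f_n\|_{L^2}\le c\ell_n^{1-s}\|q_n\|_{H^{-s}}=o(\ell_n),\qquad\|q_n-\operatorname{div}f_n\|_{L^2}\le c\ell_n^{-s}\|q_n\|_{H^{-s}}\to0.$$
Thus $A_n=\zeta v_n-f_n$ is bounded in $L^2(\mathbb R^3)$ together with its curl and divergence. It is therefore bounded in $H^1$, with weak limit $\zeta E$. By Rellich's theorem and the arbitrariness of $\zeta$, we have $v_n\to E$ in $L^2_{\rm loc}(\Omega)$. Hence $b_n$ and $\operatorname{div}A_n$ converge strongly. If $\operatorname{curl}v_n$ converges strongly, so does $\operatorname{curl}A_n$, which proves the last claim. ∎

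**Theorem 3.2.** *If $v_n\rightharpoonup E$ in $H_0(\operatorname{curl})$ and $\operatorname{curl}E\ne0$, then*
$$\liminf_{n\to\infty}L_n^{s/2}g_s(v_n)>0.$$
*In particular, $\liminf N_n^{s/2}g_s(v_n)>0$.*

*Proof.* Suppose that $L_n^{s/2}g_s(v_n)\to0$ along a subsequence. Since $L_n\ge\operatorname{diam}\Omega$, we have $\operatorname{div}(\epsilon E)=\rho$, and we can apply Lemma 3.1 with some $\ell_n=o(L_n^{-1/2})$. Fix $\phi\in C_c^\infty(\Omega)$ and take $\zeta=1$ near its support. There, inside each element, $\nabla f_n$ is symmetric and $e(v_n)=0$. Hence
$$\nabla f_n=-e(A_n).\tag{7}$$

Let $F$ and $F'$ be the faces of $T$ that contain a longest edge, with $|F|\ge|F'|$. Then $|T|\le2|F||F'|/(3h_T)$, so $|F|^2\ge\frac32|T|h_T$. On $T$, let $\nu_n$ be a unit normal to $F$ and put $\Pi_n=I-\nu_n\otimes\nu_n$. The barycentric coordinates satisfy
$$|\Pi_n\nabla\lambda_i|^2\le\frac{h_T^2}{4|F|^2}\le\frac{h_T}{6|T|}.$$
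For $0<\theta<1/4$, put $\beta_n=\min(1,\theta^{-1}\min_i\lambda_i)$. This function vanishes on element boundaries, and
$$|\{\beta_n\ne1\}|\le12\theta|\Omega|,\qquad\|\Pi_n\nabla\beta_n\|^2\le\theta^{-2}L_n.$$

Let $M_n$ be any uniformly bounded, elementwise constant matrices. We use (7) and integrate by parts on each element to obtain
$$\Big|\int_\Omega\phi\,(e(A_n)\Pi_n):M_n\,dx\Big|\le c\,\|f_n\|\,(1+\theta^{-1}L_n^{1/2})+c\,\theta^{1/2}.$$
Letting $n\to\infty$ and then $\theta\to0$ shows that the integral tends to zero.

For symmetric $S$ and $\Pi=I-\nu\otimes\nu$, we have
$$S-(\operatorname{tr}S)\,\nu\otimes\nu=S\Pi+\big((S\Pi)^T-\operatorname{tr}(S\Pi)I\big)\,\nu\otimes\nu.$$
The right-hand side is linear in $S\Pi$. Therefore $\int\phi\,[e(A_n)-(\operatorname{div}A_n)\nu_n\otimes\nu_n]\,dx\to0$. The strong convergence of $\operatorname{div}A_n$ now gives $|\int\phi\,e(E)|\le\int|\phi||\operatorname{div}E|$ for every $\phi$. Thus $|e(E)|\le|\operatorname{div}E|$ almost everywhere.

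Since $\operatorname{div}E=(\rho-\nabla\epsilon\cdot E)/\epsilon\in L^2(\Omega)$, (F2) yields $E\in H^1(\Omega)$. Then (6) forces $\operatorname{curl}E=0$, a contradiction. ∎

### 3.1. Rigidity below the isotropic rate

The next proposition needs only weak convergence. This will allow us to identify $\eta_*$ exactly.

**Proposition 3.3.** *Let $v_n\rightharpoonup E$ in $H_0(\operatorname{curl})$ and $N_n^{s/3}g_s(v_n)\to0$. For every open $\Omega'\Subset\Omega$, there are smooth fields $Y_n$ such that*

(a) *$Y_n\rightharpoonup E$ in $H^1(\Omega')$ and $\operatorname{div}Y_n\to\operatorname{div}E$ in $L^2(\Omega')$;*

(b) *$\|\operatorname{curl}(Y_n-w)\|_{L^2(\Omega')}\le\|\operatorname{curl}(v_n-w)\|+o(1)$ for each $w\in H(\operatorname{curl})$;*

(c) *$\sigma(e(Y_n))\to0$ in measure on $\Omega'$.*

*If $v_n\to E$ in $H(\operatorname{curl})$, then $Y_n\to E$ in $H^1(\Omega')$.*

*Proof. Step 1: choice of scale.* Put $t_n=\max(N_n^{1/3}g_s(v_n)^{1/s},1/n)$. Apply Lemma 3.1 with $\ell_n=t_n^{1/2}N_n^{-1/3}$ and with $\zeta=1$ on a neighborhood $\Omega''$ of $\overline{\Omega'}$. Define
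$$I_n(R)=\int_{\mathbb R^3}|\xi|^2|\widehat{A_n}(\xi)|^2\min\big(R|\xi|,(R|\xi|)^{-1}\big)^2\,d\xi.$$
We have $\int_0^\infty I_n(R)\,dR/R\le c$. Hence there is $R=R_n\in[\ell_n,t_n^{-1/4}\ell_n]$ with $I_n(R)\to0$.

Let $Y_n$ be the convolution of $A_n$ with a nonnegative radial mollifier of radius $R$. Properties (a) and (b) and the last claim follow from Lemma 3.1. By Plancherel's theorem,
$$R^{-1}\|v_n-Y_n\|_{L^2(\Omega'')}+R\,\|\nabla^2Y_n\|_{L^2(\mathbb R^3)}\to0,\qquad N_nR^3\to0.\tag{8}$$

*Step 2: two geometric estimates.* Choose a longest edge of each $T$, with unit direction $t_T$. Put $\Pi_n=t_T\otimes t_T$ on $T$, and let $C_T$ be the infinite solid cylinder of radius $R$ about this edge.

Let $T,T'$ share a face $F$, and let $\alpha$ be the angle between $t_T$ and $t_{T'}$. The jump of $\Pi_n$ across $F$ has norm $\sqrt2\sin\alpha$. If it is nonzero, then $C_T\cap C_{T'}$ lies in a box with sides $2R$, $2R$, and $4R/\sin\alpha$. Its planar sections therefore have area at most $cR^2/\sin\alpha$. Let $m_n$ be the sum over interior faces of the area measure on $F\cap C_T\cap C_{T'}$, weighted by the norm of this jump. Then
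$$m_n(\Omega)\le cN_nR^2.\tag{9}$$

Next, the chord of $T$ through $x$ in the direction $t_T$ has length $h_T(\lambda_1(x)+\lambda_2(x))$, where $\lambda_1,\lambda_2$ belong to the endpoints of the chosen edge. The set $\{\lambda_1+\lambda_2<t\}$ has volume at most $3t^2|T|$. Let $Z_n$ be the set of points whose chord is shorter than $R$. Hölder's inequality gives
$$|Z_n|\le3R^2\sum_T|T|^{1/3}\le cR^2N_n^{2/3}\to0.\tag{10}$$

*Step 3: blow-up.* For $x\in\Omega'$ and $y$ in the ball $B_3=B_3(0)$, set
$$z_{n,x}(y)=R^{-1}\big(v_n(x+Ry)-Y_n(x)\big)-\nabla Y_n(x)\,y.$$
Taylor's formula, Fubini's theorem, and (8)–(10) yield
$$\int_{\Omega'}\Big(\|z_{n,x}\|_{L^2(B_3)}^2+\frac{m_n(B_R(x))}{R^2}+\frac{|Z_n\cap B_R(x)|}{R^3}\Big)dx\to0,\tag{11}$$
$$\int_{\Omega'}\big(\|\operatorname{curl}z_{n,x}\|_{L^2(B_3)}^2+|\nabla Y_n(x)|^2\big)dx\le c.\tag{12}$$

Suppose that (c) fails. Along a subsequence, $\sigma(e(Y_n))\ge\sigma_0>0$ on a set of measure at least $\sigma_0$. By Chebyshev's inequality, this set contains a point $x_n$ at which the integrand of (11) tends to zero and that of (12) stays bounded. We may assume that $G_n=\nabla Y_n(x_n)\to G$. The symmetric part $S$ of $G$ is then nonsingular.

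The fields $z_n=z_{n,x_n}$ tend to zero strongly in $L^2(B_3)$ and weakly in $H(\operatorname{curl};B_3)$. On each rescaled element, $z_n$ is affine with gradient $W_n-G_n$, where $W_n$ is skew-symmetric. Since $\operatorname{curl}z_n\rightharpoonup0$, we have $W_n\rightharpoonup G-S$ in $L^2(B_3)$.

*Step 4: there are no plates.* We claim that, for large $n$, every $T$ satisfies $T\cap B_R(x_n)\subset C_T$. Otherwise, for infinitely many $n$, some $x\in T\cap B_R(x_n)$ has distance $H>R$ from the axis of $C_T$. Its projection onto the axis lies on the chosen edge, since that edge is a diameter of $T$. One endpoint of the edge is at distance at least $h_T/2\ge H/2$ from the projection. By convexity, $T$ contains a right triangle with legs $R$ and $R/2$ that has $x$ as a vertex.

After rescaling and a rigid change of coordinates, this becomes a fixed triangle $\Delta\subset B_2$. The transformed fields still tend to zero weakly in $H(\operatorname{curl};B_2)$, so their tangential traces on $\Delta$ tend to zero as distributions. These traces are affine, so their gradients tend to zero too. Taking symmetric parts and a convergent subsequence of the rotations, we find a plane on which the quadratic form of $S$ vanishes. This is impossible for nonsingular $S$.

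*Step 5: there are no needle bundles.* By Step 4, the measure $m_n$ accounts for all jumps of $\Pi_n$ in $B_R(x_n)$. Hence the total variation of the rescaled $\Pi_n$ on $B_1$ tends to zero. Along a subsequence, $\Pi_n$ converges in $L^2(B_1)$ to a constant rank-one projection $\Pi$.

Let $\tilde Z_n$ be the rescaled set $Z_n$. Each chord through a point of $B_1\setminus\tilde Z_n$ meets $B_2$ in a segment of length at least one. On such a segment, the mean square of an affine function is at least $1/12$ of its squared slope. Integrating over the chords of each element gives
$$\int_{B_1\setminus\tilde Z_n}|(W_n-G_n)\Pi_n|^2\,dy\le12\,\|z_n\|^2_{L^2(B_2)}\to0.$$
Since $|\tilde Z_n\cap B_1|\to0$ and $W_n$ is bounded in $L^2$, it follows that $(W_n-G_n)\Pi_n\to0$ in $L^1(B_1)$. But its weak limit is $-S\Pi\ne0$. This contradiction proves (c). ∎

**Theorem 3.4.** *Let $v_n\to E$ in $H_0(\operatorname{curl})$, where $\operatorname{div}(\epsilon E)=\rho$ and $\det e(E)\ne0$ on a set of positive measure. Then*
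$$\liminf_{n\to\infty}N_n^{s/3}g_s(v_n)>0.$$

*Proof.* The strain is defined because $E\in H^1_{\rm loc}(\Omega)$. If the assertion failed, Proposition 3.3 would apply to a subsequence and give $\sigma(e(E))=0$ on every $\Omega'\Subset\Omega$. ∎

### 3.2. Consequences for $(\mathrm P_h)$

**Corollary 3.5.** *Let $(E_n,u_n)$ solve (5) on $\mathcal T_n$ with parameters $\gamma_n\to0$, and suppose that $(E_n,u_n)\rightharpoonup(\bar E,\bar u)$ in $L^2(\Omega)$. Let $\mathcal R_n$ be either of the two residuals in (2).*

(a) *If $\bar u\ne0$, then $\liminf L_n^{s/2}\mathcal R_n>0$.*

(b) *If neither $\det e(\bar E)$ nor $\det e(\bar u)$ vanishes almost everywhere, then $\liminf N_n^{s/3}\mathcal R_n>0$. This hypothesis holds on an $L^2$-open and dense set of admissible desired states.*

*Proof.* Test the two equations in (5) with $\kappa u_n$ and $E_n$, respectively, and do the same for the continuous system. Since $\nabla\chi_h$ is bounded in $L^2$ on all meshes,
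$$(\epsilon E_n,E_n)+\kappa(\epsilon u_n,u_n)=(\epsilon E_d,E_n)+o(1)\to(\epsilon\bar E,\bar E)+\kappa(\epsilon\bar u,\bar u).$$
Thus the convergence is strong in $L^2$. Testing with $E_n$ and $u_n$ instead gives $a(E_n,E_n)\to a(\bar E,\bar E)$ and $a(u_n,u_n)\to a(\bar u,\bar u)$. Hence it is strong in $H(\operatorname{curl})$.

If $\bar u\ne0$, then $\operatorname{curl}\bar E\neq0$ by (1), and $\operatorname{curl}\bar u\ne0$ because $\Gamma$ is connected. Both bounds now follow from Theorems 3.2 and 3.4, applied with zero charge in the case of the control.

It remains to prove genericity. Let $U=\{w\in L^2(\Omega)\mid\operatorname{div}(\epsilon w)=0\}$, with the $\epsilon$-weighted inner product. The form $a$ on $\mathcal W=U\cap H_0(\operatorname{curl})$ defines a positive self-adjoint operator $\mathcal L$ in $U$ with compact inverse (see [16, section 2]). The optimality system becomes
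$$(I+\kappa\mathcal L^2)(\bar E-\nabla\chi)=E_d-\nabla\chi,\qquad\bar u=\mathcal L(\bar E-\nabla\chi).\tag{13}$$
Since $\mathcal W\hookrightarrow H^1_{\rm loc}(\Omega)$, both fields depend continuously on $E_d$ in $H^1_{\rm loc}$. This proves openness.

Take a divergence-free $w\in C_c^\infty(\Omega)$ that equals $\operatorname{diag}(1,1,-2)(x-x_0)$ near some $x_0\in\Omega$. Then $w/\epsilon\in\mathcal W$ has nonsingular strain near $x_0$. By density in $\mathcal W$, some finite combination $\Phi$ of eigenfunctions of $\mathcal L$ has nonsingular strain on a set of positive measure. By (13), moving $E_d$ along a suitable line changes $\bar E$ by $t\Phi$. On that set, $\det e(\bar E+t\Phi)$ is a cubic polynomial in $t$. By Fubini's theorem, it is nonzero on a set of positive measure for almost every $t$. The same argument applies to $\bar u$, and the intersection of two open dense sets is open and dense. ∎

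*Remark 3.6.* On quasi-uniform meshes, $L_n\asymp h^{-2}$. For convex domains, the order $h^s$ in (2) is therefore exact whenever $\gamma\to0$ and the optimal control is nonzero.

## 4. Finite element construction

Throughout this section, $\Omega$ is convex, $\epsilon=1$, and $\rho=0$. We set
$$X=\{A\in H_0(\operatorname{curl})\mid\operatorname{div}A=0\},\qquad K=\{A\in X\mid\det e(A)=0\text{ a.e.}\},$$
$$J(A)=\int_\Omega\sigma(e(A))\,|e(A)|\,dx.$$
By (F1), the norms of $H^1$ and $H(\operatorname{curl})$ coincide on $X$, and $J$ is continuous on $X$.

### 4.1. Fields with singular strain

In this subsection, $c$ denotes absolute constants.

**Lemma 4.1.** *Continuous piecewise affine fields in $X$ are dense in $X$.*

*Proof.* Fix a mesh with a vertex inside a face of $\Gamma$. A multiple $b$ of its hat function times the normal satisfies $b\times n=0$ and $\int\operatorname{div}b=1$. Given $A\in X$, use (F1) and nodal interpolation on uniform refinements of this mesh. We obtain piecewise affine $z\in H^1\cap H_0(\operatorname{curl})$ arbitrarily close to $A$ in $H^1$. The divergence of $z-(\int\operatorname{div}z)\,b$ is small in $L^2$, piecewise constant, and of mean zero. Remove it by (F3). ∎

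We write $a\odot\nu=\frac12(a\otimes\nu+\nu\otimes a)$.

**Lemma 4.2.** *Let $S$ be symmetric and trace-free, and let $p\ge4$ be an integer. There are a coordinate vector $\nu$ and vectors $a_1,\dots,a_p\perp\nu$ such that*
$$\sum_ia_i=0,\quad\det(S+a_i\odot\nu)=0,\quad|a_i|\le c|S|,\quad\frac1p\sum_i|a_i|^2\le c\Big(\sigma(S)|S|+\frac{|S|^2}p\Big).$$

*Proof.* If $\det S=0$, take $a_i=0$. Otherwise, normalize $|S|=1$. The principal $2\times2$ minors sum to $-1/2$. After relabeling, the upper left block $S'$ therefore satisfies $\det S'\le-1/6$. Take $\nu=\mathbf e_3$ and $b^0=(S_{13},S_{23})$. For $a\perp\nu$,
$$\det(S+a\odot\nu)=k_0-Q(b^0+a/2),\qquad k_0=S_{33}\det S',\quad Q(b)=b\cdot\operatorname{adj}(S')\,b.$$
Here $|k_0|\le1$. The eigenvalues of $Q$ have opposite signs and moduli in $[1/6,1]$.

We first show that every $b\in\mathbb R^2$ is the mean of four points of $\{Q=k_0\}$ of norm at most $c(1+|b|)$. After a uniformly well-conditioned change of coordinates, $Q(b)=b_1b_2$. The point $b$ is the mean of the two points $b\pm(1+|b|)(1,1)$, at which $Q\ge1$. Each such point $y$ is the mean of the points $(y_1(1\pm\theta),y_2(1\mp\theta))$. These lie on $\{Q=k_0\}$ for $\theta^2=1-k_0/Q(y)\in[0,2]$.

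Now choose a unit eigenvector $w$ of $Q$ such that $Q(w)$ has the sign of $\det S$. The equation $Q(b^0+tw)=k_0$ has roots $t_-<0<t_+$ with
$$|t_\pm|\le c,\qquad|t_-t_+|=|\det S/Q(w)|\le6\sigma(S).$$
Choose $t_1,\dots,t_{p-4}\in\{t_-,t_+\}$ successively so that all partial sums stay in $[t_-,t_+]$. Since $t_i^2=(t_-+t_+)t_i-t_-t_+$, we have $\sum t_i^2\le c+6p\,\sigma(S)$. Put $a_i=2t_iw$ for $i\le p-4$. The last four vectors come from the preceding paragraph, with $b=b^0-\frac14(\sum t_i)w$. ∎

To localize a laminate while keeping it piecewise affine and divergence-free, we use a box spline. Let $M$ be the probability density of $\sum_{i=1}^5U_i\xi_i$, where the $U_i$ are independent and uniform on $[0,1]$, and the directions $\xi_i$ are
$$(1,0,0),\quad(0,1,0),\quad(0,0,1),\quad(1,1,1),\quad(-1,2,1).$$
Any three of these are linearly independent. Hence $M$ is $C^1$ and piecewise quadratic, with breaks on the planes $(\xi_i\times\xi_j)\cdot x\in\mathbb Z$ [4, Chapter I]. It is supported in $B_8$. Because $\xi_1=\mathbf e_1$ and $\xi_2=\mathbf e_2$,
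$$\sum_{z\in\mathbb Z^2\times\{0\}}M(x-z)=\mathcal B(x_3),\tag{14}$$
where $\mathcal B$ is the quadratic cardinal B-spline.

Let $\mathcal A$ be the arrangement of these planes and of their images under cyclic permutations of the coordinates. It is $\mathbb Z^3$-periodic and contains the integer coordinate planes. For every positive integer $m$, the cells of $\mathcal A/m$ refine those of $\mathcal A$.

**Lemma 4.3.** *Let $S,p,\nu,a_i$ be as in Lemma 4.2, let $P$ be a convex polytope, and let $r>0$. There is a continuous divergence-free field $w$ on $\mathbb R^3$, affine on the cells of $r\mathcal A$, such that*

(a) *$w=0$ outside $P$ and within distance $2r$ of $\partial P$;*

(b) *$r^{-1}|w|+|\nabla w|\le cp^2|S|$;*

(c) *at points of $P$ with distance at least $18r$ from $\partial P$, the gradient $\nabla w$ takes the values $a_1\otimes\nu,\dots,a_p\otimes\nu$ periodically on consecutive layers of thickness $r$.*

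*Proof.* Suppose that $\nu=\mathbf e_3$. Let $w^\circ(t)$ be the continuous $p$-periodic function of mean zero with slope $a_i$ on $(i-1,i)$. Put $\Psi(t)=\int_0^tw^\circ\times\nu$, so that $\operatorname{curl}\Psi(x_3)=w^\circ(x_3)$. This is a periodic $C^1$ quadratic spline. Hence $\Psi=\sum_jc_j\mathcal B(\cdot-j)$ with $|c_j|\le cp^2|S|$. Define
$$w(x)=r\sum_z(\nabla M)(x/r-z)\times c_{z_3},$$
where $z\in\mathbb Z^3$ ranges over the indices with $\operatorname{dist}(rz,\mathbb R^3\setminus P)\ge10r$. This field is a curl, and it satisfies (a) and (b). At the points in (c), no contributing index is omitted, so (14) gives $w(x)=rw^\circ(x_3/r)$. ∎

We now iterate. Let $A_0\in X$ be continuous and piecewise affine on a mesh $\mathcal T_0$. Fix $p\ge4$ and $0<r\le1$, and put $r_j=rm^{1-j}$, with an integer $m$ chosen below. The tetrahedra of $\mathcal T_0$ are the *active pieces* of generation zero.

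Suppose that $A_{j-1}$ is affine on each active piece $P$ of generation $j-1$. On every such $P$, add the field of Lemma 4.3 with $S=e(A_{j-1})|_P$ and scale $r_j$. Use period $p$ if $j=1$ and period $4$ otherwise. Call the resulting field $A_j\in X$.

The full-dimensional intersections of $P$ with cells of $r_j\mathcal A$ are the pieces of generation $j$. Such a piece is *active* if its distance from $\partial P$ is less than $18r_j$, and *finished* otherwise. On a finished piece, $A_j$ is affine with singular strain and is never changed again. Every piece of generation $j\ge1$ is the intersection of one tetrahedron of $\mathcal T_0$ with one cell of $r_j\mathcal A$. It therefore has at most $c$ faces and diameter at most $\sqrt3r_j$.

**Lemma 4.4.** *Let $n_j$ be the number of active pieces of generation $j$. There is an absolute integer $\Lambda\ge2$ such that, for $m=4\Lambda^5$,*
$$n_jr_j^2+\|\nabla A_j\|_{L^\infty}\le C\Lambda^j\qquad(j\ge1),\tag{15}$$
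*with $C$ independent of $j$ and $r$. The fields $A_j$ converge in $H^1$ to some $A_\infty\in K$, and*
$$\|A_\infty-A_0\|\le Cr,\qquad\limsup_{r\to0}\|\nabla(A_\infty-A_0)\|^2\le c\big(J(A_0)+\|e(A_0)\|^2/p\big).\tag{16}$$

*Proof.* Clearly $n_1\le Cr^{-2}$ and $\|\nabla A_1\|_{L^\infty}\le C$. Let $j\ge2$. A piece of generation $j-1$ is convex, with diameter at most $\sqrt3mr_j$. Thus at most $cm^2$ grid cubes of side $r_j$ lie within $18r_j$ of its boundary, with $c$ independent of $m$. Together with Lemma 4.3(b), this gives
$$n_j\le\Lambda m^2n_{j-1},\qquad\|\nabla A_j\|_{L^\infty}\le\Lambda\|\nabla A_{j-1}\|_{L^\infty}$$
for an absolute integer $\Lambda\geq 2$. This proves (15).

The active pieces of generation $j$ have total volume at most $C\Lambda^jr_j$. Therefore
$$\|\nabla(A_{j+1}-A_j)\|^2\le C\Lambda^{3j}r_j\le C4^{-j}r,\qquad\|A_j-A_{j-1}\|_{L^\infty}\le C\Lambda^jr_j\qquad(j\ge1).$$
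Hence $A_j$ converges. Its limit lies in $K$, because almost every point belongs to a finished piece. As $r\to0$, the later steps contribute $O(r^{1/2})$ to the $H^1$-norm. The first step is bounded by Lemma 4.3(c) and the last inequality of Lemma 4.2. This yields (16). ∎

### 4.2. Needle meshes

We first give a way to turn a nonmatching partition into a conforming mesh.

**Lemma 4.5.** *Let $\overline\Omega$ be the union of $N_0$ convex polytopes, called cells, with nonempty and pairwise disjoint interiors. Suppose that each cell has at most $c_0$ faces and carries a list of at most $c_0$ cells. Suppose also that every family of cells with a common point is contained in the list of one of its members. Then some mesh with at most $C(c_0,\Omega)N_0$ tetrahedra refines the partition.*

*Proof.* For $x\in\overline\Omega$, consider $\overline\Omega$ and all cells containing $x$. In each of these polytopes, take the relatively open face that contains $x$, allowing the interior as a face. Let $Q(x)$ be the intersection of these faces.

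At any $x'\in Q(x)$, these polytopes have the same tangent cones as at $x$. The cells containing $x$ therefore cover a neighborhood of $x'$ in $\overline\Omega$. No other cell contains $x'$, and $Q(x')=Q(x)$. Thus the sets $Q(x)$ are relatively open convex polytopes that partition $\overline\Omega$. If $x''\in\overline{Q(x)}$, then $Q(x'')\subset\overline{Q(x)}$. Their barycentric subdivision is consequently a conforming mesh.

Its tetrahedra correspond to chains $Q_0,\dots,Q_3$ with $\dim Q_i=i$ and $Q_i\subset\overline{Q_{i+1}}$. All four sets are intersections of faces of $\overline\Omega$ and of cells that contain the point $Q_0$. These cells belong to one list, and each list allows only boundedly many chains. ∎

**Lemma 4.6.** *Let $f\in BV(\mathbb R^3)$ satisfy $|f|\le\alpha$ and vanish outside a set of measure at most $V$. If its total variation is at most $\alpha V/d$, where $0<d\le1$, then*
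$$\|f\|^2_{H^{1-s}(\mathbb R^3)}\le c_s\,\alpha^2Vd^{2s-2}.$$

*Proof.* The case $s=1$ is immediate. Otherwise, insert
$$\|f(\cdot+y)-f\|_{L^2}^2\le2\alpha\|f(\cdot+y)-f\|_{L^1}\le4\alpha^2V\min(1,|y|/d)$$
into the Gagliardo seminorm. The integral converges because $0<1-s<1/2$. ∎

We shall apply this to $f=\nabla\psi$, where $\psi\in H_0^1(\Omega)$ is extended by zero. Extension by zero is bounded on $H_0^s(\Omega)$, so duality gives
$$\|\Delta\psi\|_{H^{-s}(\Omega)}\le c\,\|\nabla\psi\|_{H^{1-s}(\mathbb R^3)}.\tag{17}$$

For a continuous piecewise affine field $A$ on a mesh, define on each tetrahedron with vertices $x_i$
$$\psi[A]=-\frac12\sum_{i<j}\lambda_i\lambda_j\,(A(x_i)-A(x_j))\cdot(x_i-x_j).$$
This is the nodal interpolation error of $\frac12x\cdot e(A)x$, so its elementwise Hessian is $e(A)$. It is continuous, and it vanishes on $\Gamma$ for a mesh of $\Omega$ if $A\times n=0$. In that case, $A-\nabla\psi[A]$ is an edge element field. On shape-regular meshes of size $h$,
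$$h^{-1}|\psi[A]|+|\nabla\psi[A]|\le Ch\|\nabla A\|_{L^\infty}.\tag{18}$$

**Theorem 4.7.** *Let $A\in X$ and $\tau>0$. There is $A_\infty\in K$ with*
$$\|A_\infty-A\|\le\tau,\qquad\|A_\infty-A\|_{H(\operatorname{curl})}\le cJ(A)^{1/2}+\tau,\tag{19}$$
*where $c$ is absolute, and with the following property. For all large $N$, there are meshes of at most $N$ tetrahedra, of mesh size at most $\tau$, and edge element fields $v_N$ on them such that*
$$v_N\to A_\infty\ \text{ in }H(\operatorname{curl}),\qquad g_s(v_N)\le CN^{-s/2}.$$
*The constant $C$ does not depend on $N$.*

*Proof.* Choose $A_0$ close to $A$ by Lemma 4.1. Then choose $p$ large and $r\le\tau/\sqrt3$ small. Lemma 4.4 gives (19). From now on, $C$ may depend on $A_0$, $p$, and $r$, but not on the integer $k\ge1$ below. By (15), there are at most $C\Lambda^jr_j^{-2}$ pieces of generation $j$. Put
$$D=r_k,\qquad d=\Lambda^{-k}D,\qquad d_j=\Lambda^jd\le D\quad(1\le j\le k).$$
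We construct $v=A_k-\nabla\psi$ with $\psi\in H_0^1(\Omega)$.

*Step 1: a background potential.* Fix a periodic mesh $\mathcal T_*$ of $\mathbb R^3$ that refines $\mathcal A$. The field $A_k-A_0$ is piecewise affine on $D\mathcal T_*$ and vanishes on every tetrahedron that meets $\Gamma$. Let
$$\psi_0=\psi[A_0]+\psi[A_k-A_0].$$
The first term is formed on a uniform refinement of $\mathcal T_0$ of size comparable to $D$, and the second on $D\mathcal T_*$.

We call the full-dimensional intersections of elements of these two meshes *background cells*. They have diameter at most $\sqrt3D$, and each ball of radius $D$ meets at most $C$ of them. Each lies in a finished piece of generation at most $k$ or in an active piece of generation $k$. On each of them, $\psi_0$ has Hessian $e(A_k)$. Moreover, $\psi_0\in H_0^1(\Omega)$ and $D^{-1}|\psi_0|+|\nabla\psi_0|\le C\Lambda^kD$.

*Step 2: needle potentials.* Let $P$ be a finished piece of generation $j\le k$. Its strain is singular and trace-free. It therefore equals $\lambda\operatorname{diag}(1,-1,0)$ in suitable orthonormal coordinates $y$, with $|\lambda|\le C\Lambda^j$. Define
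$$\psi_P=\frac\lambda2\big(\operatorname{dist}(y_1,d_j\mathbb Z)^2-\operatorname{dist}(y_2,d_j\mathbb Z)^2\big).$$
This function is continuous, and $d_j^{-1}|\psi_P|+|\nabla\psi_P|\le C\Lambda^jd_j$. It has Hessian $e(A_k)|_P$ on each of the square *columns* bounded by the planes $y_1,y_2\in d_j(\mathbb Z+\frac12)$.

Let $\varrho(x)=\operatorname{dist}(x,\partial P)$. Choose $C_0$, independent of $P$ and $k$, such that $|\psi_P-\psi_0|\le C_0\Lambda^kD^2$. On $P$, put
$$\vartheta=C_0\Lambda^kD\,(\varrho-D)_+,\qquad\psi=\max\big(\psi_0-\vartheta,\ \min(\psi_P,\ \psi_0+\vartheta)\big).$$
On the active pieces of generation $k$, put $\psi=\psi_0$. Then $\psi=\psi_0$ where $\varrho\le D$, and $\psi=\psi_P$ on the *core* $\{\varrho\ge2D\}$. Consequently, $\psi$ is Lipschitz and belongs to $H_0^1(\Omega)$.

*Step 3: the mesh.* On $P$, the function $\varrho$ is the minimum of boundedly many affine functions. Cut the background cells in $P$ along the planes where two of these functions agree or one of them equals $D$ or $2D$. We now form three kinds of cells, discarding those with empty interior.

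- The *outer cells* are the parts where $\varrho\le D$, together with the background cells in active pieces.
- The *transition cells* come from the parts where $D\le\varrho\le2D$. Intersect these with the columns. There $\psi_P-\psi_0$ and $\vartheta$ are affine, and we cut further along $\psi_P-\psi_0=\pm\vartheta$.
- The *needles* are the intersections of the whole core with the columns.

All cells are convex and have boundedly many faces. On each cell, $\psi$ is quadratic with Hessian $e(A_k)$, so $v=A_k-\nabla\psi$ is a rigid motion.

At most $C(r_j/D)^2$ background cells in $P$ meet $\{\varrho\le2D\}$, and each meets at most $C(D/d_j)^2$ columns. There are at most $C(r_j/d_j)^2$ needles in $P$. The total number of cells is therefore at most
$$C\sum_{j=1}^k\Lambda^jd_j^{-2}+C\Lambda^kD^{-2}\le Cd^{-2}.$$

A transition cell meets at most $C$ cells, and we put all of them on its list. The list of an outer cell consists of the outer cells it meets, and that of a needle consists of the needles it meets. These lists are also bounded. Outer cells do not meet needles, so the hypothesis of Lemma 4.5 holds. We obtain a mesh $\mathcal T$ with $\#\mathcal T\le Cd^{-2}$, mesh size at most $\sqrt3r$, and $v\in\mathcal{ND}(\mathcal T)$.

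*Step 4: the residual.* Write $\nabla\psi=f_*+\sum_{j=1}^kf_j$, where $f_j$ is the restriction of $\nabla\psi$ to the cores of generation $j$, extended by zero.

The field $f_j$ is supported on at most $C\Lambda^jd_j^{-2}$ needles. Each has volume at most $Cd_j^2r_j$ and surface area at most $Cd_jr_j$. On them, $|f_j|\le C\Lambda^jd_j$ and $|\nabla f_j|\le C\Lambda^j$. Lemma 4.6 thus applies with $\alpha=C\Lambda^{2j}d$ and $V=C\Lambda^jr_j$.

The field $f_*$ is supported in at most $C\Lambda^kD^{-2}$ background cells. In each of them, the outer and transition cells have total surface area at most $CD^3/d$. On these cells, $|f_*|\le C\Lambda^kD$ and $|\nabla f_*|\le C\Lambda^k$. Lemma 4.6 applies with $\alpha=C\Lambda^{2k}d$ and $V=C\Lambda^kr_k$.

Since $m=4\Lambda^5$, we conclude that
$$\|\nabla\psi\|_{H^{1-s}(\mathbb R^3)}\le Cd^s\sum_{j=1}^k(\Lambda^{5j}r_j)^{1/2}\le Cd^s.$$
Now $\operatorname{div}v=-\Delta\psi$, so (17) gives $g_s(v)\le Cd^s$. Also, $\operatorname{curl}v=\operatorname{curl}A_k$ and $\|v-A_k\|\le Cd^s$. Hence $v\to A_\infty$ in $H(\operatorname{curl})$ as $k\to\infty$. The values of $d$ form a geometric sequence. For given $N$, we take the largest $k$ for which the bound $Cd^{-2}$ on $\#\mathcal T$ is at most $N$. ∎

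### 4.3. Optimal rates

We can now determine the order of the quantity $G_N$ in (3).

**Theorem 4.8.** *Let $\Omega$ be a convex polyhedron, $\epsilon=1$, $\rho=0$, and $0\ne E\in X$. Define*
$$\eta_*=\inf_{A\in K}\|E-A\|_{H(\operatorname{curl})}.$$
*Then*
$$\sqrt2\,\|\sigma(e(E))\|\le\eta_*\le cJ(E)^{1/2},\qquad\eta_*<\|E\|_{H(\operatorname{curl})}.\tag{20}$$
*For $0<\eta<\|E\|_{H(\operatorname{curl})}$ with $\eta\ne\eta_*$, there are positive constants $c_1,c_2$ such that, for all large $N$,*
$$c_1N^{-s/3}\le G_N(E,\eta)\le c_2N^{-s/3}\qquad\text{if }\eta<\eta_*,$$
$$c_1N^{-s/2}\le G_N(E,\eta)\le c_2N^{-s/2}\qquad\text{if }\eta>\eta_*.$$

*Proof.* For $A\in K$, we have $\sigma(e(E))\le|e(E-A)|$. Together with (6), this proves the lower bound in (20). The upper bound follows from (19). Letting $\tau\to0$ in (19) also gives elements of $K$ that converge weakly to $E$. One of them is not orthogonal to $E$ in $H(\operatorname{curl})$, and $K$ contains all its multiples. Hence $\eta_*<\|E\|_{H(\operatorname{curl})}$.

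*Upper bounds.* For any $\eta>0$, Lemma 4.1 gives a piecewise affine $A_0\in X$ within distance $\eta/2$ of $E$. On uniform refinements of size $h$, take $v=A_0-\nabla\psi[A_0]$. By (17), (18), and Lemma 4.6 with $d=h$, we have $g_s(v)\le Ch^s$. Also $v\to A_0$ in $H(\operatorname{curl})$, so $G_N\le CN^{-s/3}$.

If $\eta>\eta_*$, choose $A\in K$ at distance less than $\eta$ from $E$. Since $J(A)=0$, Theorem 4.7 with small $\tau$ gives $G_N\le CN^{-s/2}$.

*The lower bound $N^{-s/2}$.* Suppose that $\liminf N^{s/2}G_N=0$. Nearly minimizing fields then have a subsequence that converges weakly to some $A\in X$ with $\|A-E\|_{H(\operatorname{curl})}\le\eta$. Thus $A\ne0$, and $\operatorname{curl}A\ne0$. This contradicts Theorem 3.2.

*The lower bound $N^{-s/3}$.* Suppose that $\liminf N^{s/3}G_N=0$. We show that $\eta\ge\eta_*$. There are edge element fields $v_n\rightharpoonup A\in X$ with
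$$\|v_n-E\|_{H(\operatorname{curl})}\le\eta,\qquad(\#\mathcal T_n)^{s/3}g_s(v_n)\to0.$$
Fix a Lipschitz domain $\Omega'\Subset\Omega$, and take $Y_n$ from Proposition 3.3. Apply (F4) to $Y_n-A$, and extend the resulting fields $w_n$ by zero.

The functions $\operatorname{div}w_n$ tend to zero in measure, and their squares are equi-integrable. They therefore tend to zero in $L^2$. By (F3), there are $b_n\to0$ in $H_0^1(\Omega)$ such that $\tilde A_n=A+w_n-b_n\in X$. These fields have the following properties:

- $\tilde A_n\to A$ in $L^2(\Omega)$, and $\nabla\tilde A_n\to\nabla A$ in $L^2(\Omega\setminus\Omega')$;
- $|\nabla\tilde A_n|^2$ is equi-integrable;
- $\nabla(\tilde A_n-Y_n)\to0$ in measure on $\Omega'$.

Proposition 3.3(c) and equi-integrability give $\sigma(e(\tilde A_n))\to0$ in $L^2(\Omega')$. Hence
$$\limsup J(\tilde A_n)\le\|\nabla A\|^2_{L^2(\Omega\setminus\Omega')}.$$
Similarly, equi-integrability and Proposition 3.3(b) give
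$$\limsup\|\operatorname{curl}(\tilde A_n-E)\|^2_{L^2(\Omega')}\le\limsup\|\operatorname{curl}(v_n-E)\|^2\le\eta^2-\|A-E\|^2.$$
By (19), the distance from $\tilde A_n$ to $K$ is at most $cJ(\tilde A_n)^{1/2}$. Combining these estimates, we find
$$\eta_*\le\big(\eta^2+\|\operatorname{curl}(A-E)\|^2_{L^2(\Omega\setminus\Omega')}\big)^{1/2}+c\,\|\nabla A\|_{L^2(\Omega\setminus\Omega')}.$$
Letting $\Omega'$ exhaust $\Omega$ proves $\eta_*\le\eta$. ∎

**Corollary 4.9.** *Under the assumptions of Theorem 4.8, let $\omega_N\to\infty$ arbitrarily slowly. For all large $N$, there are edge element fields $v_N$ on meshes of at most $N$ tetrahedra, with mesh size tending to zero, such that*
$$v_N\to E\text{ in }L^2(\Omega),\qquad v_N\rightharpoonup E\text{ in }H(\operatorname{curl}),\qquad g_s(v_N)\le\omega_NN^{-s/2}.$$
*If $\det e(E)=0$ almost everywhere, the convergence can be made strong in $H(\operatorname{curl})$.*

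*Proof.* Apply Theorem 4.7 with $A=E$ and $\tau=1/i$. Let $i=i(N)\to\infty$ so slowly that its constant is at most $\omega_N$ and $\|v_N-A_\infty\|_{H(\operatorname{curl})}\le1/i$. If $E\in K$, then $J(E)=0$ in (19). ∎

## 5. Examples

In both examples, $\epsilon=1$ and $\rho=0$. If $\mathcal L\Phi=\lambda\Phi$ and $E_d=(1+\kappa\lambda^2)\Phi$, then (13) gives $\bar E=\Phi$ and $\bar u=\lambda\Phi$.

### 5.1. Example 1 with two smooth optimal solutions

Let $\Omega=(0,1)^3$ and $\mu=1$. The eigenfunction
$$\Phi=(\sin\pi x_2\sin\pi x_3,\ 0,\ 0)^T$$
is the optimal state of the first experiment in [16]. Its strain has rank at most two, so $\eta_*=0$. By Corollary 4.9, it has $H(\operatorname{curl})$-convergent edge element approximations with residual $N^{-s/2+o(1)}$.

In contrast, the eigenfunction
$$\Phi=\begin{pmatrix}\cos\pi x_1\,\sin\pi x_2\,\sin\pi x_3\\ \sin\pi x_1\,\cos\pi x_2\,\sin\pi x_3\\ -2\sin\pi x_1\,\sin\pi x_2\,\cos\pi x_3\end{pmatrix}$$
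has strain $-\pi\operatorname{diag}(1,1,-2)$ at the center of the cube. By Theorem 3.4, no $H(\operatorname{curl})$-convergent approximation has residual $o(N^{-s/3})$. Two analytic solutions on the same domain thus have different optimal exponents.

### 5.2. Example 2 where $(\mathrm P_h)$ attains the universal bound

Let $t=1+1/\sqrt2$, and define
$$\varphi=\max\big\{|x_2|-1,\ |x_3|-1,\ t(|x_2|+|x_3|-\tfrac32)\big\},$$
$$\Omega=\{0<x_1<1,\ 0<\varphi<1\},\qquad\mu=|\nabla\varphi|^2.$$
The domain is an octagonal ring with connected boundary. It consists of eight convex sectors on which $\varphi$ is affine.

Up to symmetry, the gradients in adjacent sectors are $q=(1,0)$ and $q'=t(1,1)$, and the interface is normal to $q-q'$. Since
$$\big(q/|q|^2-q'/|q'|^2\big)\cdot(q-q')=2-t-\frac1{2t}=0,$$
the field $\mu^{-1}\nabla\varphi$ is divergence-free. It follows that $\Phi=\sin(\pi\varphi)\,\mathbf e_1$ satisfies $\mathcal L\Phi=\pi^2\Phi$. We take $E_d=(1+\kappa\pi^4)\Phi$.

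The map $\Theta(x)=(x_1,\varphi(x))$ sends $\Omega$ onto the unit square, and $\Phi=(\nabla\Theta)^Tw\circ\Theta$ with $w(y)=(\sin\pi y_2,0)^T$. Let $w_n$ be the planar edge element interpolant of $w$ on a uniform mesh of $2n^2$ triangles. The preimages of these triangles in the sectors form a face-to-face partition into $16n^2$ convex prisms. Its barycentric subdivision $\mathcal T_n$ has $N_n\le Cn^2$ elements. The pullback $(\nabla\Theta)^Tw_n\circ\Theta$ belongs to $H_0(\operatorname{curl})$ and is rigid on each prism. It therefore lies in $\mathcal{ND}(\mathcal T_n)$, and it approximates $\Phi$ in $H(\operatorname{curl})$ with error $O(1/n)$.

Now solve (5) with $\gamma_n=1/n$. By a well-known device, this system is equivalent to one complex equation for $Z_n=E_n+i\sqrt\kappa\,u_n$:
$$a(Z_n,v)+(\gamma_n+i\kappa^{-1/2})(Z_n,v)=i\kappa^{-1/2}(E_d,v)\qquad\forall v\in\mathcal{ND}(\mathcal T_n).$$
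The form on the left is coercive in modulus on $H_0(\operatorname{curl})$, uniformly in $n$. The field $\bar E+i\sqrt\kappa\,\bar u$ solves the continuous equation with $\gamma=0$. Céa's argument, with the consistency error $O(\gamma_n)$, gives
$$\|E_n-\bar E\|_{H(\operatorname{curl})}+\|u_n-\bar u\|_{H(\operatorname{curl})}\le C/n.$$
Together with Corollary 3.5(a), this proves
$$\|\operatorname{div}E_n\|_{H^{-1}(\Omega)}\asymp\|\operatorname{div}u_n\|_{H^{-1}(\Omega)}\asymp N_n^{-1/2}.$$
Thus, for $s=1$, the method attains the bound of Theorem 3.2, and the hypothesis in Corollary 3.5(b) cannot be omitted.
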